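# The Epsilon Backbone of Random Euclidean Tours

Claude

*Autonomous unpublished manuscript*

## Abstract

The ε-backbone of a travelling salesperson problem is the set of edges common to all tours within a factor 1+ε of optimal. We determine how it disappears for n independent uniform cities in a square, as n grows. It ceases to be complete when ε is of order 1/n², and loses a constant fraction of its edges when ε is of order 1/n. It becomes empty at the sharp threshold ε = 2√(ln n/π)/(βn), where β is the Beardwood–Halton–Hammersley constant. The main tool is an isolation lemma for random planar tours that is tight up to a constant factor. The same lemma shows that the logarithm of the number of tours within 1+ε of optimal is of order n√ε, for 1/n² ≪ ε ≤ 1. It also shows that two tours drawn from the Gibbs distribution with small expected relative excess ε differ, on average, in a fraction Θ(√ε) of their edges.

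## 1 Introduction

The backbone of a travelling salesperson (TSP) problem is the intersection of its optimal tours. Kilby, Slaney and Walsh proved that it is hard to approximate in the worst case, but gave evidence that it is robust in practice [Kilby et al., 2005]. To measure this they defined the ε-backbone, the intersection of all tours within a factor 1+ε of optimal. On random Euclidean problems with 100 cities, they reported that about 40% of the backbone remains at ε = 0.05.

How far can such robustness extend? We answer this for uniform random cities in a square. For large n nothing remains at any fixed ε, and we locate the scales at which the first edge, a typical edge and the last edge are lost. We then prove that a weaker form of robustness does hold. No edge is common to all near-optimal tours, but two samples from a low-temperature Gibbs distribution agree almost everywhere.

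The difficulty is to show that near ties between tours are rare. There are factorially many tours, and the usual isolation argument needs independent edge lengths. Here we can only move cities, and moving a city may change two tours by almost the same amount. We classify the ways in which this can happen, and use the optimality of one tour to control the two critical cases.

## 2 Epsilon Backbones

We write |uv| for distance, ℓ(T) for the length of a tour T, and L for the optimal length. Let B(t) be the set of edges in every tour of length at most L+t. The ε-backbone is B(εL). It is *complete* if it has n edges.

The *tolerance* of an edge of an optimal tour is the extra length of the best tour avoiding it. The edge is in B(t) iff its tolerance exceeds t. An elementary argument already limits the ε-backbone in every metric.

**Theorem 1** *For ε > 0, the ε-backbone of a metric problem with n ≥ 4 cities has fewer than 2/ε edges. Whenever 4 ≤ n < 2/ε, some metric problem has a complete ε-backbone.*

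**Proof:** Let uv be an edge of an optimal tour and w any third city. Remove u from the tour, and insert it in an edge at w whose other end is not v. The triangle inequality gives

  tolerance(uv) ≤ 2|uw|.  (1)

Orient the tour so that v follows u, and take w to be the predecessor of u. Summing over the edges, the tolerances total at most 2L. This proves the bound. For the example, take the shortest path metric of an n-cycle. Every tour other than the cycle has length at least n+2. ∎

From now on the cities are independent and uniform in a square of area n. Then L = O(n) always, and L/n tends in probability to a constant β with 0 < β < 1 [Beardwood et al., 1959]. So t corresponds to ε ≈ t/(βn). Almost surely all tours have different lengths, and we call the optimal one T\*.

We assume that n is large. The letters c and C, and the O, Ω and Θ notation, refer to positive absolute constants. "With high probability" means with probability tending to 1. The *detour* of w between a and b is

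  δ(w; a, b) = |aw| + |wb| − |ab|.

We use one standard comparison. Suppose that an event depends only on a fixed region of area at most n/2. Its probability for n − O(1) uniform cities is then at most C times its probability for a unit Poisson process. To see this, condition the process on its total size. The conditioning event has probability Θ(n^(−1/2)), and each possible count outside the region has probability O(n^(−1/2)).

## 3 Gadgets

Our lower bounds come from two configurations that control a good tour whatever the other cities are.

### 3.1 The moat

Let r be large, M = ⌈r^(3/2)⌉ and s = 2r sin(π/M), so s = Θ(r^(−1/2)). Draw M equally spaced rays from a centre o. On each, mark the points at distances r and r+s.

A *moat* of radius r is present if the disc of radius r+2 about o contains only the following cities:

- one city within r^(−2) of each marked point, forming a circular *ladder*;
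- at most four cities within r−1 of o, forming the *island*.

Suppose that the island cities are required to lie in prescribed disjoint discs of constant size. Then the probability of a moat at o in the Poisson process is

  exp(−πr² − O(r^(3/2) ln r)).  (2)

For r = O(√(ln n)), the multinomial formula gives the same estimate for n uniform cities.

If F is a set of island edges forming disjoint paths, let

  φ(F) = ℓ(F) + Σ_v (2 − deg_F(v))(r − |ov|),

where the sum is over the island. This is the cost of joining all loose ends to the circle of radius r. The ladder lets us connect these ends almost for free.

**Lemma 1** *Let T be a tour whose edges within the island are F₀, and let F be any set of island edges forming disjoint paths. There is a tour of length at most ℓ(T) − φ(F₀) + φ(F) + O(√r) that keeps every edge of T with both ends outside the disc.*

**Proof:** We first reduce the number of edges between the ladder and the outside. Each has length at least 1. Suppose that, in one orientation of the tour, three of them leave from ladder cities within 1/10 of each other. Two of these, xx′ and yy′, have directions at most 120° apart. Replacing them by xy and x′y′ gives a tour shorter by at least 2 − √3 − 2/10 > 0. We repeat this while possible. Afterwards O(r) edges have exactly one end in the ladder.

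Now delete all edges within the ladder. There are at least 2M − O(r) of them, each of length at least s − 2r^(−2). If an edge joins the island to the outside, keep its part beyond the circle of radius r, and attach that part to the ladder city nearest the crossing. Delete everything else at the island. This saves at least φ(F₀) − O(1). Add F and join its loose ends to their nearest ladder cities, at cost φ(F) + O(1).

Every city off the ladder now has degree 2 and is connected to the ladder. List the cities of odd degree in circular order as d₁, …, d_(2m), where m = O(r). Join d_(2i−1) to d_(2i) by a zigzag through all the rungs between them. Join d_(2i) to d_(2i+1), cyclically, by a closed walk that goes out along one rail and returns along the other. If m = 0, use one closed walk for the whole ladder.

A walk covering j rungs takes 2j + O(1) steps, each of length s + O(r^(−2)). The walks therefore cost at most O(√r) more than the deleted ladder edges. The resulting multigraph is connected and has even degrees. Take an Euler circuit and skip repeated visits to ladder cities. ∎

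### 3.2 The toggle

Fix r to be a large constant. Cover the square, apart from a margin, by a grid of side 2r+4. Call the discs inscribed in its squares *sites*.

A *toggle* is a moat that fills a site and has four island cities. In coordinates centred at o, cities a and b lie within 1/10 of (−r/2, 0) and (r/2, 0). The *twins* x and y lie within 1 of (0, 5) and (0, −5). A toggle is *intact* in a tour that contains the path axyb or the path ayxb. Otherwise it is *broken*.

These two paths have φ = 2r + O(1). Every other choice has φ ≥ 3r − O(1). Indeed, a path through a twin costs at least 2r − O(1), and any second path costs at least r − O(1). A single path pays an extra r − O(1) if it puts a or b between the twins, or both on the same side of them.

Let K be twice the number of cities in a toggle. Call a tour *tidy* if no exchange of at most K edges shortens it by more than 1. By Lemma 1, every toggle is intact in a tidy tour.

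Call an edge uv *blocked* if, for some toggle containing neither u nor v, both twins z satisfy δ(z; u, v) ≤ 1. A twin of an intact toggle has detour at least 5 between its tour neighbours. Moving it into uv would save at least 4. Hence a tidy tour has no blocked edge.

The *gap* of a toggle is the absolute difference between the lengths of its two paths.

**Lemma 2** *With probability at least 1 − Ce^(−cn), there are at least cn toggles. Condition on everything except the positions of the twins within their unit discs. The gaps are then independent, and each is at most u with probability at least cu, for 0 < u ≤ 1. If distances are rounded to the nearest multiple of u, each gap is zero with probability at least cu.*

**Proof:** In the Poisson process, the sites hold toggles independently with constant probability. Apply the comparison of Section 2 to half of them.

The gap is |g(x) − g(y)|, where g(z) = |az| − |zb|. Let D be the disc of radius 1/2 about (0, 5). Its reflection D′ in the line ab lies in the unit disc about (0, −5). With probability 1/16 we have x ∈ D and y ∈ D′.

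In that case g(x) and g(y) are independent and identically distributed in an interval of length 2. Split this into O(1/u) intervals of length u. By Cauchy–Schwarz, both values fall in the same one with probability Ω(u). After rounding, they are still identically distributed and take O(1/u) values, so the same argument applies. ∎

## 4 Losing the Last Edge

The moat shows that (1) is asymptotically exact for the most robust edge.

**Theorem 2** *Let τ be the least t for which B(t) is empty. Then τ/√(ln n) tends to 2/√π in probability. Moreover, if t → ∞ and t ≤ 2√(ln n/π), then*

  E|B(t)| = n·exp(−(π/4 + o(1))t²).

**Proof:** By (1), each end of an edge in B(t) has at most one other city within distance t/2. Count such cities separately in the interior, near the sides and near the corners. For 1 ≤ t = O(√(ln n)) this gives

  E|B(t)| ≤ Ct⁴ ( n·e^(−πt²/4) + √n·e^(−πt²/8) + e^(−πt²/16) ).

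This proves the upper bound on the expectation. It also tends to zero when t = 2(1+κ)√(ln n/π), for any fixed κ > 0.

Conversely, take a moat of radius ρ whose island is two cities u and v within distance 1 of the centre. Then φ(∅) − φ({uv}) = 2ρ − O(1). By Lemma 1, every tour avoiding uv has length at least L + 2ρ − O(√ρ). So uv ∈ B(t) for a suitable ρ = t/2 + O(√t).

There are Ω(n/ρ²) disjoint places for this moat in half of the square. Now (2) gives the lower bound on the expectation. For t = 2(1−κ)√(ln n/π), the expected number of these moats tends to infinity. They are independent in the Poisson process, so by the comparison one occurs with high probability. ∎

Thus the ε-backbone becomes empty at ε = (2 + o(1))√(ln n/π)/(βn). With high probability it has o(n) edges as soon as εn → ∞.

## 5 Near Ties

To bound the loss of edges when t is small, we describe the difference between two tours locally.

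### 5.1 Patterns

Let v be a city with different pairs of neighbours in tours T and T′. Call a city *inner* if it is within two steps of v in the graph T ∪ T′. The *pattern* of (T, T′) at v records:

- the *root* v;
- all edges of T ∪ T′ at inner cities;
- which of the two tours contains each of these edges.

A pattern has at most 53 cities. It records their names but not their positions, so there are O(n^k) patterns on k cities. A *placement* gives distinct positions to these cities.

Colour the edges of T∖T′ red and those of T′∖T blue. Every city has as many red edges as blue edges. A *pivot* is an inner city with a coloured edge.

For a pivot w, let s_w be the length of its two T′-edges minus the length of its two T-edges. The gradient ∇s_w, with respect to the position of w, is the sum of the unit vectors from w along its red edges minus the corresponding sum for its blue edges. A placement is *h-flat* if |∇s_w| ≤ h at every pivot.

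A placement is *h-sound* if the following hold for every inner city w, with T-neighbours a and b in either order, and every T-edge cd of the pattern that avoids w:

  δ(w; a, b) ≤ δ(w; c, d) + h,  (3)

  min{δ(w; a, c), δ(w; a, d)} ≤ δ(w; c, d) + h.  (4)

If (3) fails, moving w into cd shortens T by more than h. If (4) fails, then w, a, c and d are distinct, and both ways of reconnecting wa and cd save more than h. One of these gives a tour. In particular, the actual placement is 0-sound when T = T\*.

### 5.2 Flat placements

Tile the plane by squares of side h. A *cell* is a choice of one tile for each city of a pattern. In the next lemma, what matters is that 9/4 is larger than 2.

**Lemma 3** *Fix a pattern with k cities, and let 0 < h ≤ 8 and R ≥ 2. At most n·R^C·h^(9/4−2k) cells contain an h-flat, h-sound placement whose edges all have length at most R.*

**Proof:** Take a spanning tree of the pattern, and describe each tree edge by its length and direction. Divide the range of each of these 2k−2 coordinates into intervals of size Θ(h). A *box* is a choice of one interval for each coordinate.

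There are O((R/h²)^(k−1)) boxes and O(n/h²) tiles for the root. Together these determine every position to within O(Rh). So it suffices to show that a fraction O(Rh^(9/4)) of the boxes contain placements of the stated kind. We may assume that h is small. We may also split the placements into O(1) classes and use a different tree for each.

We use the following fact twice.

(∗) If δ(w; p, q) = O(Rh), then either wp or wq is shorter than √h, or the angle pwq is within O(R^(1/2)h^(1/4)) of π.

Indeed, if both edges have length at least √h and the angle is π − α, the detour is at least 2√h(1 − cos(α/2)).

Below, degrees refer to coloured edges. At a pivot of degree 2, flatness says that the two coloured edges leave in the same direction, up to O(h). Suppose first that the root and both its coloured neighbours have degree 2. Their four edges alternate in colour, and form either a path or a cycle.

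*Case 1: a path.* Put the four edges in the tree. One direction determines the other three up to O(h). The fraction is O(h³).

*Case 2: a cycle.* Call it abcd, with ab and cd red. The directions from a and from c towards b and towards d all agree up to O(h). Put ab, bc and cd in the tree. Their directions give a factor O(h²).

Take a horizontal axis along ab. All four cities lie within O(Rh) of it, and both a and c lie to the left of both b and d. The rightmost of a and c is therefore within O(Rh) of the red edge that does not contain it. The same is true of the leftmost of b and d. By (3), each of these two cities has detour O(Rh) between its T-neighbours.

At least one of them has a T-neighbour outside the cycle. Otherwise, since bc and da are not in T, both ac and bd would be in T, and T would contain a 4-cycle. Put the edge to this outside neighbour in the tree. Then (∗) restricts either a length or the new direction. This gives a further factor O(R^(1/2)h^(1/4)).

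In the remaining cases, the root or one of its coloured neighbours has degree 4. Call this city w, and let S consist of w and its four coloured neighbours. All of S are pivots. Put the four coloured edges at w in the tree.

*Case 3: a coloured edge az has a ∈ S and z ∉ S.* The unit vectors at w satisfy |u₁ + u₂ − u₃ − u₄| ≤ h. Unit vectors in the plane obey the identity

  | |u₁ + u₂ − u₃|² − 1 | = |u₁ + u₂|·|u₁ − u₃|·|u₂ − u₃|.

So the product on the right is O(h). Its three factors sum to at least 2, so some two of them have product O(h). This holds for a fraction O(h ln(1/h)) of the choices of the first three direction intervals. The fourth direction is then determined up to O(h). We have a factor O(h² ln(1/h)) so far.

Put all coloured edges from a that leave S in the tree. If |ab| ≤ √h for another coloured neighbour b of w, then the lengths of wa and wb agree up to √h. This gives a factor O(√h). Otherwise the coordinates of the edges at w determine the directions from a to the rest of S up to O(R√h). Given the other coordinates, flatness at a then determines the direction of az up to O(R√h). Either way, the fraction is O(Rh^(5/2) ln(1/h)).

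*Case 4: no coloured edge leaves S.* The coloured graph on S∖{w} has four odd degrees. It is therefore a perfect matching, a three-edge star or a complete graph. The star would give seven coloured edges on S, although red and blue must be equal in number. The complete graph would give a red 5-cycle within T. So it is a matching, and we may name the cities so that wa, wb, cd are red and wc, wd, ab are blue.

Flatness at a, b, c and d makes the angles awb and cwd equal to π − O(h). This gives a factor O(h²), and also δ(w; c, d) = O(Rh). By (4), one of δ(w; a, c) and δ(w; a, d) is O(Rh). Now (∗) restricts either a length or the angle between the two nearly straight lines through w. This gives a further factor O(R^(1/2)h^(1/4)). ∎

### 5.3 Isolation

We state the isolation lemma with weights, since we need it in three different settings.

**Lemma 4** *Let 0 < t ≤ 1. Suppose that each pattern P has a weight W(P) ∈ [0, 1], depending on the positions of all the cities, such that:*

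1. *W(P) = 0 if P has a blocked edge or its placement is not √t-sound.*
2. *For each pivot w, we have W(P) ≤ f(s_w) for some function f ≥ 0 with ∫f ≤ t. The function may depend on P, on w and on the positions of all cities except w.*

*Then E Σ_P W(P) = O(nt).*

**Proof:** There are O(n^k) patterns with k cities, and a placement has density n^(−k). So it suffices to fix P and bound by O(nt) the integral of W(P) over placements, averaged over the other cities.

Let R₀ be a large constant. We classify placements by two numbers. The first is the least R among R₀, 2R₀, 4R₀, … that bounds all edge lengths. The second is the least h among √t, 2√t, 4√t, … for which the placement is h-flat. Gradients have size at most 4, so h ≤ 8. Fix R and h. Every placement in this class with positive weight is h-sound, so Lemma 3 bounds the number of cells to consider. Fix such a cell.

If R > R₀, some edge uv has length at least R/2 − O(1) throughout the cell. There are Ω(R) sites within constant distance of the middle third of this edge that miss all k tiles. Each point z of such a site has δ(z; u, v) = O(1/R) ≤ 1. If the cities outside P form a toggle at one of these sites, then W(P) vanishes on the whole cell. The probability that they do not is at most Ce^(−cR). This bound is trivial for R = R₀. Now fix the cities outside P.

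If h = √t, we use W ≤ 1. The integral over the cell is at most h^(2k) = t·h^(2k−2).

If h > √t, some pivot w has |∇s_w| > h/2. So one partial derivative of s_w has absolute value at least h/4. There are O(1) choices for the pivot and coordinate. Fix all the other coordinates.

On the resulting line, the set where this derivative is at least h/4 in absolute value is semialgebraic of bounded complexity. It therefore consists of O(1) intervals. On each interval, a change of variable bounds the integral of f(s_w) by 4t/h. Integrating over the other 2k−1 coordinates again gives O(t·h^(2k−2)).

Multiplying by the number of cells, the class contributes O(nt·R^C·e^(−cR)·h^(1/4)). The sum over R and h is O(nt). ∎

## 6 Losing the First Edge

### 6.1 Small slack

We can now show that the backbone initially shrinks at a linear rate.

**Theorem 3** *For 0 < t ≤ 1, we have E(n − |B(t)|) = Θ(nt). The probability that B(t) is incomplete is Θ(min{1, nt}), and it tends to 1 if nt → ∞.*

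**Proof:** Every toggle is intact in T\*. If its gap is at most t, exchanging its twins shows that two edges of T\* are missing from B(t). Lemma 2 gives all the lower bounds.

For each city v, let T_v be the shortest tour that differs from T\* at v. Call v *fragile* if ℓ(T_v) ≤ L + t. Both ends of an edge in T\*∖B(t) are fragile, so n − |B(t)| is at most the number of fragile cities.

For each fragile v, give weight 1 to the pattern of (T\*, T_v) at v. Give every other pattern weight 0. Both tours are tidy and T\* is optimal, so the first condition of Lemma 4 holds.

Fix a pattern P and a pivot w. Take the shortest tour containing the T′-edges of P and the shortest containing its T-edges. Their lengths differ by s_w + A, where A does not depend on the position of w. If W(P) = 1, these tours are T_v and T\*. So the second condition holds, with f the indicator of [−A, t−A].

The expected number of fragile cities is thus O(nt). Markov's inequality completes the proof. ∎

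Hence the ε-backbone is complete with high probability if εn² → 0, and incomplete with high probability if εn² → ∞. If εn → 0, it has n − o(n) edges with high probability. Rescaled to the unit square, the best and second best tours differ in length by order n^(−3/2).

### 6.2 Rounded distances

Distances are usually rounded in practice, and this can create ties. Rounding errors may accumulate over many edges, so Theorem 3 does not directly give the precision needed to preserve the backbone. A different choice of weights does.

**Theorem 4** *Let 0 < η ≤ 1/K. With probability 1 − O(nη), the tour T\* remains the unique optimum under every change of the distances by at most η/2 each. Conversely, rounding to the nearest multiple of η gives an incomplete backbone with probability Ω(min{1, nη}), and with high probability if nη → ∞.*

**Proof:** An optimal tour for the rounded distances is tidy for the true ones. A toggle with rounded gap zero therefore gives a second optimal tour. Lemma 2 proves the converse.

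For the first claim, let η\* be the minimum of (ℓ(U) − L)/|U∖T\*| over tours U ≠ T\*. If η\* > η, then T\* survives all the changes allowed.

Otherwise let T′ attain the minimum, and put j = |T′∖T\*|. The tours differ at j or more cities. Give weight 1/j to the pattern of (T\*, T′) at each such city, so that the total weight is at least 1. All other weights are zero, as are all weights when η\* > η. The tour T′ is optimal when every edge of T\* is lengthened by η\*. It is therefore tidy, and the first condition of Lemma 4 holds.

Fix P and a pivot w. Let T₀ be the shortest tour containing the T-edges of P. It does not depend on the position of w. Each tour U containing the T′-edges of P has ℓ(U) − ℓ(T₀) = s_w + A_U, where A_U does not depend on that position either. Define

  ψ(s) = min_U (s + A_U)/|U∖T₀|.

This function is increasing, concave and piecewise linear. Let f be its left derivative where 0 ≤ ψ ≤ η, and zero elsewhere. Then ∫f = η.

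If W(P) > 0, then T₀ = T\*, and T′ attains the minimum ψ(s_w) = η\*. So f(s_w) ≥ 1/j. Lemma 4 now bounds the expected total weight, and hence the probability that η\* ≤ η, by O(nη). ∎

In the unit square, this puts the transition at (3/2) log₂ n + O(1) binary digits.

## 7 Typical Tours

One exceptional tour is enough to remove an edge from the ε-backbone. Frequency based heuristics, such as the freqbb rule of [Kilby et al., 2005], ask instead which edges appear in most good tours.

We study this question for the Gibbs distribution at temperature θ, which gives each tour probability proportional to exp(−ℓ(T)/θ). This is the equilibrium of simulated annealing. Let H be its entropy. Expectations below are over both the cities and the tours.

**Theorem 5** *There is a constant θ₀ > 0 such that the following holds for 0 < θ ≤ θ₀. If T and T′ are independent Gibbs samples on the same random cities, then*

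  E(ℓ(T) − L) = Θ(nθ²),  E|T∖T′| = Θ(nθ),  E H = Θ(nθ).

**Proof:** For fixed cities, let X be the mean of ℓ(T) − L, and let

  G(θ) = ln Σ_U exp(−(ℓ(U) − L)/θ).

Both are nonnegative, and

  H = G(θ) + X/θ.  (5)

*Long edges.* Let Z = Σ_U exp(−ℓ(U)). Integrating along a Hamiltonian path gives EZ ≤ (n−1)!(2π/n)^(n−1). The Gibbs inequality gives H ≤ L + X + ln Z. Since X ≤ θH, it follows that Eℓ(T) = O(n). The expected number of edges of T longer than R is therefore O(n/R). Put R₁ = θ^(−3) and R₂ = θ^(−18).

*Improving exchanges.* A *fault* is an exchange of at most K edges, among cities within 10R₂ of each other, that turns T into a tour shorter by more than √θ. The expected number of candidate exchanges on such sets of cities is at most nθ^(−C). Each candidate acts injectively on the tours to which it applies, so it is a fault with probability at most exp(−1/√θ). The expected number of faults is thus O(nθ¹⁸).

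By Lemma 1, a broken toggle has either an incident edge longer than R₂ or a fault. So the expected number of broken toggles is also O(nθ¹⁸).

*Bad patterns.* Call a pattern *bad* if it has a blocked edge or is not √θ-sound, and *good* otherwise. By Sections 3.2 and 5.1, a bad pattern of (T, T′) contains a city which, for one of the two tours, is

- an end of an edge longer than R₁, or
- involved in a fault, or
- within 2R₁ of the centre of a broken toggle.

The expected number of cities of the first two kinds is O(nθ³). The number of cities within 2R₁ of a given site has second moment O(R₁⁴). By Cauchy–Schwarz over the O(n) sites, the expected number of the third kind is O((nθ¹⁸·nR₁⁴)^(1/2)) = O(nθ³). Each city lies in O(1) patterns of (T, T′). So the expected number of bad patterns is O(nθ³).

*Good patterns.* For fixed cities, let q(P) be the probability that (T, T′) has the pattern P. Put W(P) = √q(P) for good P, and W(P) = 0 for bad P.

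Let p and p′ be the probabilities that a sample contains the T-edges and the T′-edges of P respectively. For each pivot w we have p′/p = exp(−(s_w + A)/θ), where A does not depend on the position of w. Hence

  q(P) ≤ pp′ ≤ min{p/p′, p′/p} = exp(−|s_w + A|/θ).

Lemma 4 with t = 4θ gives

  E Σ_(P good) √q(P) = O(nθ).  (6)

The pair (T, T′) has at least |T∖T′| patterns. Adding the good and bad ones, E|T∖T′| = O(nθ).

*Entropy.* Write ξ(x) = x ln(1/x). This function is subadditive, and on [0, 1] it satisfies ξ(x) ≤ √x and ξ(x) ≤ 2ξ(x(1−x)).

Let p_(vσ) be the probability that v has the pair of neighbours σ. Then H ≤ Σ ξ(p_(vσ)). Also p_(vσ)(1 − p_(vσ)) is the sum of q(P) over patterns whose root is v and has T-neighbours σ. Let b_(vσ) be the part of this sum that comes from bad patterns. Then

  H ≤ 2 Σ_(P good) √q(P) + 2 Σ ξ(b_(vσ)).

To bound the last sum, use ξ(b) ≤ bλ + e^(−λ) with

  λ_(vσ) = ln(1/θ) + 6 ln(1 + ℓ_(vσ)),

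where ℓ_(vσ) is the total length of the two edges from v to σ. Direct integration gives E Σ e^(−λ) = O(nθ).

We have E Σ b = O(nθ³). Since b ≤ p and Eℓ(T) = O(n), we also have E Σ bλ² = O(n ln²(1/θ)). By Cauchy–Schwarz, E Σ bλ = O(nθ). With (6), this proves EH = O(nθ). By (5), EG(θ) = O(nθ) and EX = O(nθ²).

*Lower bounds.* By Lemma 2, the expected number of toggles with gap at most θ is Ω(nθ). Given that such a toggle is intact, each of its two paths has probability at least 1/(1+e). Only O(nθ¹⁸) toggles are broken on average, so E|T∖T′| = Ω(nθ).

Exchanging twins in T\* at arbitrary subsets of these toggles gives EG(θ) = Ω(nθ). Hence EH = Ω(nθ). Finally, for 0 < κ < 1, Jensen's inequality gives G(κθ) ≥ G(θ) − X/(κθ). Taking κ to be a small constant yields EX = Ω(nθ²). ∎

The expected relative excess ε is of order θ². Two samples therefore differ, on average, in a fraction Θ(√ε) of their edges.

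If p_e is the probability of edge e, the mean of |T∖T′| for fixed cities is Σ p_e(1 − p_e). So, on average, n − O(n√ε) edges each appear with probability at least 0.99. For small fixed ε this set is nearly complete, while the ε-backbone is empty.

The entropy bound also tells us how many tours the ε-backbone intersects.

**Theorem 6** *Let N(t) be the number of tours of length at most L + t. For 1/n ≤ t ≤ n, we have E ln N(t) = Θ(√(nt)). If also nt → ∞, then ln N(t) ≥ c√(nt) with high probability.*

**Proof:** We have ln N(t) ≤ G(θ) + t/θ. Taking θ = θ₀√(t/n) gives the upper bound.

Let Y be the number of toggles with gap at most √(t/n). Exchanging twins in T\* at up to √(nt) of them adds at most t to its length. So log₂ N(t) ≥ min{Y, ⌊√(nt)⌋}. By Lemma 2, outside an event of probability Ce^(−cn), the count Y dominates a binomial variable with mean Ω(√(nt)). Both lower bounds follow. ∎

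## 8 Related Work

Kilby, Slaney and Walsh studied the ε-backbone of the TSP experimentally [Kilby et al., 2005]. Streeter and Smith studied an analogous notion for job shop scheduling [Streeter and Smith, 2006]. Zhang observed that the backbone of random asymmetric problems depends sharply on the precision of the distances [Zhang, 2004]. Theorem 4 locates a related transition, to a complete backbone, in the Euclidean model.

The isolation argument is due to [Mulmuley et al., 1987]. Beier and Vöcking used it to bound the gap between the two best solutions when the cost coefficients are independent and continuous [Beier and Vöcking, 2006]. For random points, Englert, Röglin and Vöcking bounded the probability that prescribed 2-opt moves give very small improvements [Englert et al., 2014]. Lemma 4 deals with dependent distances and with competing tours that may differ in any number of edges. We know of no earlier determination of the order of the gap, or of the logarithm of the number of near-optimal tours, for the random Euclidean TSP.

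Frieze and Pegden used rare finite configurations to force the behaviour of tours through random points [Frieze and Pegden, 2017]. Our gadgets follow that method. The cost φ is a case of the boundary functional described in [Yukich, 1998]. The upper bound in Theorem 2 is the usual calculation for isolated points, as in [Penrose, 1997].

Agreement between good tours has long been observed in experiments, where it is called the "big valley" [Boese et al., 1994]. The idea that two-state defects produce an entropy linear in the temperature comes from the physics of glasses [Anderson et al., 1972]. Toggles are such defects. The upper bounds in Theorem 5 show that all other rearrangements, however large, change the entropy by at most a constant factor.

Aldous and Percus gave numerical and non-rigorous evidence that changing a fraction α of the optimal tour costs a relative excess of order α³ [Aldous and Percus, 2003]. That prediction concerns the near-optimal tour farthest from the optimum, and our results do not settle it.

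## 9 Conclusion

For uniform random cities in a square, the ε-backbone loses its first edge at ε of order 1/n², a constant fraction of its edges at order 1/n, and its last edge at (2 + o(1))√(ln n/π)/(βn). No positive fraction survives at fixed ε as n grows. Nevertheless, low-temperature Gibbs samples with relative excess ε agree, on average, on all but a fraction Θ(√ε) of their edges. For large problems, edge frequencies therefore retain information that the intersection of near-optimal tours has lost.

Two limitations remain. First, our results for random problems are asymptotic and their constants are poor, so they make no numerical prediction at 100 cities. Second, we have shown that Gibbs samples at a small fixed temperature are close to one another, but not that they are close to the optimal tour. Proving this would show that edge frequencies recover most of the true backbone.
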